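# The cost of sub-sampling in quasi-stationary Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ScaLE algorithm of Pollock, Fearnhead, Johansen and Roberts estimates its killing rate from two observations at a time. If the log-likelihood terms have bounded Hessians and the posterior contracts at rate $n^{-\eta/2}$, one trajectory reads $\mathcal O(n^{2-2\eta})$ observations. We find the cost of an effective sample once the particles are also counted. In fixed dimension, for $\eta<1$ and a well-conditioned log-concave posterior, the worst-case cost has exact order $n^{4-4\eta}$ with pairs, $n^{3-3\eta}$ with the best estimator of fixed sub-sample size, and $n^{2-2\eta}\log n$ with the best sequential estimator. The last is attained by an explicit estimator which keeps ScaLE exact and needs no further information about the data. These orders refer to the many-particle limit with multinomial resampling, and to estimators which stay unbiased when the data are re-weighted. The same budgets suffice for one approximate draw with finitely many particles. For that task, and with no prior information beyond the posterior near its mode, any algorithm built on the pair estimator needs order $\min(n,n^{4-4\eta})$ reads in the worst case. The $\mathcal O(1)$ cost of ScaLE for $\eta=1$, with well-centred control variates, is unaffected.

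**Keywords:** Bernoulli factory; Control variates; Killed Brownian motion; Lower bounds; Quasi-stationarity; Sequential Monte Carlo.

## 1 Introduction

A sampler for a large data set becomes much cheaper per iteration if it looks at only a few observations each time. It is now known that this can be done without changing the limiting distribution. Whether anything is gained depends on how much extra simulation is needed to average away the noise which sub-sampling introduces.

The ScaLE algorithm of Pollock et al. (2020) appears to avoid most of this penalty. It obtains the posterior $\pi$ as the quasi-stationary distribution of Brownian motion killed at a rate determined by $\phi=\Delta\pi/(2\pi)$, and it estimates $\phi$ without bias from a pair of observations. Theorem 3 of that paper gives an iterative complexity of $\mathcal O(n^{2-2\eta})$ under contraction at rate $n^{-\eta/2}$. This is the cost of a single trajectory. The algorithm runs a population of trajectories, and the choice of its size was left open. Here we ask what the whole algorithm costs, and how far a better estimator can reduce that cost. Earlier work bearing on these questions falls into three groups.

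The theory of quasi-stationary Monte Carlo covers convergence of the killed process (Wang et al., 2019) and its sensitivity to a perturbed killing rate (Rudolf and Wang, 2021). Unbiased noise leaves the killed process unchanged, so these results do not detect it. The closest precursor of the present work is Fearnhead et al. (2018), who discuss informally how sub-sampling inflates the variance of the weights, and how control variates prevent this in regular models.

Lower bounds are available for sub-sampling Markov chains (Johndrow et al., 2020), for exact mini-batch Metropolis–Hastings methods (Zhang et al., 2020), and for samplers with stochastic gradients (Chatterji et al., 2022; Ou and Wang, 2026). The last of these scale with the variance of the gradient noise, which here corresponds to $n^{2-2\eta}$. They do not reveal any obstruction special to ScaLE.

Finally, ScaLE needs its weights to be both unbiased and non-negative. The limitations of such estimators were studied by Jacob and Thiery (2015), and they are closely related to Bernoulli factories (Nacu and Peres, 2005). Our sequential estimator uses the reverse-time martingale idea of Łatuszyński et al. (2011).

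We show that the cost of an effective sample is governed by

$$
\text{expected sub-sample size}\times(\text{range}+\text{variance})
$$

of the estimator of $\phi$. The single-trajectory analysis sees only the range. Since $\phi$ is quadratic in the data, gradient noise of size $s$ gives the pair estimator a range of order $s^2$ but a variance of order $s^4$. We prove that the displayed quantity is at least $s^3$ for every fixed sub-sample size, and at least of order $s^2\log s$ for every sequential rule. Both bounds concern estimators which remain unbiased under re-weighting of the data, and both are attained in the worst case. Thus for $\eta<1$ no such estimator gives ScaLE, with multinomial resampling, a worst-case cost of $\mathcal O(n^{2-2\eta})$, and the best one misses it by exactly one logarithm. The dimension is fixed throughout, and the rescaled posterior is assumed well-conditioned and log-concave.

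Section 2 relates the cost of the algorithm to the estimator. Section 3 gives the lower bounds for estimators and the sequential construction, and Section 4 combines them. Section 5 treats finitely many particles and arbitrary implementations, and Section 6 contains two examples. The longer proofs are in the appendices.

## 2 Quasi-stationary Monte Carlo and its Cost

### 2.1 The Target

Let $f_1,\dots,f_n$ be the smooth positive factors of a posterior on $\mathbb R^d$, including the prior. Place the origin at the mode and multiply the parameter by $n^{\eta/2}$. In these coordinates write

$$
\pi\propto e^{-U},\qquad U=\frac1n\sum_{i=1}^nU_i,\qquad U_i=-n\log f_i,\qquad \phi=\tfrac12\big(|\nabla U|^2-\Delta U\big),
$$

so that $\nabla U(0)=0$.

**Condition 1.** *$\|\nabla^2U_i(x)\|\le L$ for all $i$ and $x$, where $L\ge4$.*

**Condition 2.** *$\tfrac12I\preceq\nabla^2U(x)\preceq2I$ for all $x$.*

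Condition 1 is the Hessian bound of Pollock et al. (2020), with $L\asymp n^{1-\eta}$. Condition 2 makes the posterior itself easy, so that any growth in cost is due to sub-sampling. Let $\mathcal D_L$ be the class of data sets satisfying both. Constants $c,C>0$ depend only on $d$ unless stated otherwise, and $\langle x\rangle=1+|x|$.

For Brownian motion $X$, put $Q_tg(x)=\mathbb E_x[e^{-\int_0^t\phi(X_s)ds}g(X_t)]$.

**Lemma 1.** *Under Condition 2, $\pi Q_t=\pi$ and $Q_t1(x)\ge\pi(x)/\pi(0)$. If $\pi(g)=0$, then $\|Q_tg\|_\infty\le Ce^{-t/2}\|g\|_\infty$.*

*Proof.* By Girsanov's theorem, $f\mapsto\pi^{-1}Q_t(\pi f)$ is the semigroup of the diffusion with generator $\frac12\Delta-\nabla U\cdot\nabla$. Hence $Q_t\pi=\pi$. Symmetry of $Q_t$ and the bound $\pi\le\pi(0)$ give the first two claims.

The diffusion has spectral gap at least $1/2$ by the Bakry–Émery criterion. So $Q_t$ has norm at most $e^{-t/2}$ on the orthogonal complement of $\pi$ in $L^2(dx)$. Since $\phi\ge|x|^2/8-d$, we have $Q_11(x)\le Ce^{-c|x|^2}$, and the kernel of $Q_1$ is at most $e^d$ times the heat kernel. Thus $Q_1$ maps $L^\infty$ to $L^2$, and $L^2$ to $L^\infty$, with norm at most $C$. For $t\ge2$ write $Q_t=Q_1Q_{t-2}Q_1$. For $t<2$ use $\phi\ge-d$. ∎

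In particular the conditioned process converges in time $\mathcal O(1)$, as Pollock et al. assume.

### 2.2 The Weights

Control variates centred at the mode give

$$
G_i(x)=\nabla U_i(x)-\nabla U_i(0),\qquad D_i(x)=\Delta U_i(x)-\Delta U_i(0)+\Delta U(0).
$$

These average to $\nabla U(x)$ and $\Delta U(x)$. Under Condition 1, $|G_i(x)|\le L|x|$ and $|D_i(x)|\le3dL$. Evaluating one $(G_i,D_i)$ is called a *read*. With $I,J$ independent uniform indices, ScaLE uses the *pair estimator*

$$
\tilde\phi=\tfrac12\big(G_I\cdot G_J-D_I\big).\tag{1}
$$

(We take the divergence term in their Section 4.2 to be centred, as unbiasedness requires.)

More generally, let $\tilde\phi(x)$ be any locally bounded unbiased estimator of $\phi(x)$. Write $b(x)$ for its expected number of reads, $\rho(x)$ for its essential supremum minus its essential infimum, and $\sigma^2(x)$ for its variance. Set

$$
\Gamma(x)=b(x)\big(\rho(x)+\sigma^2(x)\big).
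$$

Along a Brownian path, ScaLE uses a sequence of hypercubes to obtain piecewise constant bounds $\ell_t\le\tilde\phi(X_t)\le\ell_t+\lambda_t$. It evaluates independent copies of the estimator at the points $t_j$ of a Poisson process of rate $\lambda_t>0$. A step of length $h$ receives the weight

$$
W=e^{-\int_0^h\ell_tdt}\prod_j\Big(1-\frac{\tilde\phi(X_{t_j})-\ell_{t_j}}{\lambda_{t_j}}\Big).
$$

Define the *read rate* and the *noise rate* by

$$
r_t=\lambda_tb(X_t),\qquad v_t=\frac{\sigma^2(X_t)+(\phi(X_t)-\ell_t)^2}{\lambda_t}.
$$

The exponential formula for Poisson processes gives the familiar identities (cf. Fearnhead et al., 2008)

$$
\mathbb E[W\mid X]=e^{-\int_0^h\phi(X_t)dt},\qquad \mathbb E[W^2\mid X]=e^{-2\int_0^h\phi(X_t)dt+\int_0^hv_tdt}.\tag{2}
$$

### 2.3 The Cost of an Effective Sample

Consider the version of ScaLE analysed in Section 6 of Pollock et al. (2020), in which $N$ particles are resampled multinomially after every step. We take $h\le1$. For bounded $g$ with $\operatorname{Var}_\pi g>0$, put

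$$
\bar g=g-\pi(g),\qquad u_h=\sum_{j\ge0}Q_{jh}\bar g,\qquad u=\int_0^\infty Q_t\bar g\,dt .
$$

The function $u$ is not almost everywhere zero. Indeed $u-Q_tu=\int_0^tQ_s\bar g\,ds$, and $\pi(\bar g\,Q_s\bar g)\to\operatorname{Var}_\pi g$ as $s\to0$.

Start the particles from $\pi$, and average their estimates of $\pi(g)$ over $m$ steps. In the central limit theorem as $N\to\infty$ (Del Moral, 2004, Chapter 9), step $p$ contributes an independent error with variance

$$
\frac1{Nm^2}\,\mathbb E\Big[W^2\Big(\sum_{j=0}^{m-p}Q_{jh}\bar g(X_h)\Big)^2\Big],\qquad X_0\sim\pi .
$$

The run makes about $Nm\,\mathbb E\int_0^hr_tdt$ reads. Letting $m\to\infty$, we therefore define the *cost per effective sample* as

$$
\mathcal C(g)=\frac{\mathbb E\big[\int_0^hr_tdt\big]\;\mathbb E\big[W^2u_h(X_h)^2\big]}{\operatorname{Var}_\pi g},\qquad X_0\sim\pi.\tag{3}
$$

**Theorem 1.** *Under Condition 2, for every choice of hypercubes, bounds and step $h\le1$,*

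$$
\mathcal C(g)\ \ge\ \frac1{\operatorname{Var}_\pi g}\Big(\int\sqrt{\Gamma(x)}\,|u(x)|\,\pi(x)\,dx\Big)^2 .
$$

*Proof.* Since $h\le1$, we have $e^{\int_0^hv_tdt}\ge\int_0^h(1+v_t)dt$. Also $r_t(1+v_t)\ge\Gamma(X_t)$, because $\lambda_t\ge\rho(X_t)$. Use (2) and apply the Cauchy–Schwarz inequality, first to the expectation and then to the time integral. The square root of the numerator of (3) is at least

$$
\mathbb E\Big[e^{-\int_0^h\phi(X_t)dt}\,|u_h(X_h)|\int_0^h\sqrt{\Gamma(X_t)}\,dt\Big]=\int_0^h\pi\big(\sqrt\Gamma\;Q_{h-t}|u_h|\big)dt,
$$

where the equality uses $\pi Q_t=\pi$. Finally, $\int_0^hQ_{h-t}|u_h|\,dt\ge|\int_0^hQ_{h-t}u_h\,dt|=|u|$. ∎

The function $u$ depends only on $\pi$ and $g$. It remains to find how small $\Gamma$ can be.

## 3 Sub-sampling

### 3.1 Lower Bounds for Estimators of the Killing Rate

Fix $x$. A *sub-sampling estimator* reads independent uniform indices $I_1,I_2,\dots$, may use auxiliary randomness, and returns a value after a stopping time $\tau$. We call it *valid* if, whenever the indices are instead drawn from a positive probability vector $p$, it still stops almost surely and has mean

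$$
\phi_p=\frac12\Big|\sum_ip_iG_i\Big|^2-\frac12\sum_ip_iD_i .
$$

Thus a valid estimator remains correct when the same observations occur in different proportions. This excludes rules which already know $\phi(x)$. The estimator (1) is valid. We measure the gradient noise by its mean absolute deviation,

$$
s=s(x)=\max_{|e|=1}\ \mathbb E\,\big|e\cdot(G_I(x)-\nabla U(x))\big| .
$$

**Theorem 2.** *For every data set and every $x$:*

*(a) the pair estimator, and any average of a fixed number of independent copies of it, has $\Gamma\ge s^4/2$;*

*(b) every valid estimator with a fixed number of reads has $\Gamma\ge s^3$;*

*(c) every valid estimator has $\Gamma\ge2^{-10}s^2\log s$, provided $s\ge160^4$.*

*Proof.* See Appendix A. ∎

The proof uses nothing about $G_i$ and $D_i$ except their averages, so it applies to any choice of control variates. The constants in (c) have not been optimised.

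Part (b) reflects a conflict between range and variance. A larger batch reduces the variance but cannot bring the range below order $s^2$, so it must still be drawn very often. In part (c), the estimator has to respond to a change in the mean gradient on each of about $\log s$ different scales. The proof shows that a single read can help on only a bounded number of them.

### 3.2 Constructing a Sequential Estimator

The squared mean of $K$ sampled gradients has small variance when $K\asymp L^2$, but is too expensive to compute at every Poisson point. Algorithm 1 instead generates a coin whose success probability is proportional to that squared mean. It usually stops after a few reads.

> **Algorithm 1.** Sequential sub-sampling at the point $x$.
>
> 1. Initialise: Set $B=L\langle x\rangle$, $K=\lceil L^2\rceil$ and $S=1$.
> 2. For $k=1,\dots,K$:
>
>    (a) $I_k$: Read a uniform index. Update $\bar G_k=\frac1k\sum_{j\le k}G_{I_j}$ and $R_k=\sum_{j\le k}|G_{I_j}-\bar G_k|^2$.
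>
>    (b) $S$: With probability $1-\omega_k$, set $S=0$ and go to Step 3. Here $0/0=0$ and
>    $$\omega_1=\frac{|\bar G_1|^2}{B^2},\qquad \omega_k=\frac{|\bar G_k|^2}{|\bar G_k|^2+R_k/\{k(k-1)^2\}}\quad(k\ge2).$$
> 3. $\tilde\phi$: Return $\displaystyle\frac12\Big(\frac{KB^2S-|G_{I_1}|^2}{K-1}-D_{I_1}\Big)$.

**Proposition 1.** *Under Condition 1, Algorithm 1 is valid and*

$$
-CL\langle x\rangle^2\le\tilde\phi(x)\le CL^2\langle x\rangle^2 .\tag{4}
$$

*If Condition 2 also holds, then $b(x)\le C\log L$ and $\sigma^2(x)\le CL^2\langle x\rangle^4$.*

*Proof.* Let the indices be independent with any common law. Let $E_k$ be the event that the first $k$ tests are passed, and let $\mathcal S_k$ be generated by the unordered sample $I_1,\dots,I_k$. We claim that

$$
\mathbb P(E_k\mid\mathcal S_k)=|\bar G_k|^2/B^2 .
$$

This is clear for $k=1$. If it holds for $k-1$, then independence of $I_k$ gives $\mathbb P(E_k\mid\mathcal S_{k-1},I_k)=\omega_k|\bar G_{k-1}|^2/B^2$. The factor $\omega_k$ is $\mathcal S_k$-measurable. By exchangeability,

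$$
\mathbb E\big[|\bar G_{k-1}|^2\mid\mathcal S_k\big]=\frac1k\sum_{j\le k}\Big|\bar G_k-\frac{G_{I_j}-\bar G_k}{k-1}\Big|^2=|\bar G_k|^2+\frac{R_k}{k(k-1)^2}.
$$

This is the denominator of $\omega_k$, and the claim follows. Taking expectations,

$$
B^2\,\mathbb P(E_k)=(1-k^{-1})|\mathbb EG_I|^2+k^{-1}\mathbb E|G_I|^2 .
$$

The case $k=K$ proves validity, and (4) follows from Step 3.

Under Condition 2 and uniform sampling, $|\mathbb EG_I|\le2|x|$, so $\mathbb P(E_k)\le4L^{-2}+k^{-1}$. Hence $b=1+\sum_{k<K}\mathbb P(E_k)\le C\log L$, and

$$
\mathbb E\tilde\phi^2\le C\big(B^4\,\mathbb P(E_K)+\langle x\rangle^4+L^2\big)\le CL^2\langle x\rangle^4 .\qquad∎
$$

Algorithm 1 can be substituted directly for (1). It uses only the bound $L$ which ScaLE already requires. The weights are non-negative and unbiased whether or not Condition 2 holds.

## 4 Complexity of ScaLE

**Theorem 3.** *Fix $\pi$ satisfying Condition 2 and a bounded $g$ with $\operatorname{Var}_\pi g>0$. Let $n$ be even and $L$ sufficiently large. Minimise $\mathcal C(g)$ over hypercubes, bounds, steps $h\le1$ and estimators in one of the classes below. The worst case of this minimum, over data sets in $\mathcal D_L$ with posterior $\pi$, has exact order*

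*(a) $L^4$ for the pair estimator and its averages;*

*(b) $L^3$ for valid estimators with a fixed number of reads;*

*(c) $L^2\log L$ for all valid estimators.*

*The constants depend only on $d$, $\pi$ and $g$.*

*Proof.* For the lower bounds, choose a closed ball $A$ which excludes the origin and has $\pi(|u|1_A)>0$. Choose a smooth $\chi$ which vanishes near the origin, with $\|\nabla^2\chi\|\le1$ and $\nabla\chi\neq0$ on $A$. Set

$$
U_i=U+(-1)^i(L-2)\chi .\tag{5}
$$

This data set lies in $\mathcal D_L$ and has $s(x)=(L-2)|\nabla\chi(x)|$. Theorems 1 and 2 give all three lower bounds.

For the upper bounds use hypercubes of side 1. We show that, on all of $\mathcal D_L$,

$$
r_t\le Cr_*\langle X_t\rangle^2,\qquad v_t\le Cv_*\langle X_t\rangle^2,\tag{6}
$$

with $(r_*,v_*)$ equal to $(L^2,L^2)$, $(L^3,1)$ and $(L^2\log L,1)$ in the three cases.

In case (a), $|\tilde\phi|\le CL^2\langle x\rangle^2$ and $v_t\le\lambda_t$, which gives (6). In case (c) use Algorithm 1. By (4) we may take $-\ell_t\asymp L\langle X_t\rangle^2$ and $\lambda_t\asymp L^2\langle X_t\rangle^2$. Proposition 1 and the bound $|\phi|\le C\langle x\rangle^2$ then give (6).

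In case (b) take $b=\lceil L\rceil$ and use the U-statistic

$$
\tilde\phi=\frac1{2b(b-1)}\sum_{j\ne k}G_{I_j}\cdot G_{I_k}-\frac1{2b}\sum_jD_{I_j}.\tag{7}
$$

It satisfies (4), since $\sum_{j\ne k}G_{I_j}\cdot G_{I_k}\ge-\sum_j|G_{I_j}|^2$. Its variance is at most $C(L^2/b+L^4/b^2)\langle x\rangle^4\le CL^2\langle x\rangle^4$. The same $\ell_t$ and $\lambda_t$ therefore give (6).

Now take $h=c/v_*$ with $c$ small. For $X_0\sim\pi$ the variables $X_t$, $t\le1$, are uniformly sub-Gaussian. So (2), (6) and Jensen's inequality give $\mathbb EW^2\le C$. Lemma 1 gives $\|u_h\|_\infty\le C\|g\|_\infty/h$, and (6) gives $\mathbb E\int_0^hr_tdt\le Cr_*h$. Hence $\mathcal C(g)\le Cr_*v_*\|g\|_\infty^2/\operatorname{Var}_\pi g$. ∎

All terms in (5) agree near the mode, so Taylor control variates of higher order would not change the lower bounds. Table 1 records the result for $L\asymp n^{1-\eta}$.

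**Table 1.** Worst-case orders for $\eta<1$, excluding the $\mathcal O(n)$ initialisation.

| Estimator | Read rate $r_*$ | Noise rate $v_*$ | Cost per effective sample | Sub-linear when |
|---|---|---|---|---|
| Pairs, (1) | $L^2$ | $L^2$ | $n^{4-4\eta}$ | $\eta>3/4$ |
| Best fixed size, (7) | $L^3$ | $1$ | $n^{3-3\eta}$ | $\eta>2/3$ |
| Best sequential, Algorithm 1 | $L^2\log L$ | $1$ | $n^{2-2\eta}\log n$ | $\eta>1/2$ |

## 5 Finitely Many Particles

The cost (3) is defined through a limit, and for one resampling scheme. A small population, or a different implementation, might conceivably produce a single good draw more cheaply. We now consider that task, measuring error in total variation. The three upper bounds carry over.

**Theorem 4.** *Let $\varepsilon>0$, and use one of the estimators in Table 1 with the bounds chosen in the proof of Theorem 3. Run ScaLE from the origin with $h=1/\lceil v_*\rceil$ and $N=\lceil C_1v_*\rceil$ particles up to time $T$, aborting after $C_2r_*v_*$ reads. Return one particle chosen according to its weight. There are $T,C_1,C_2$, depending only on $d$ and $\varepsilon$, for which the law of the output is within $\varepsilon$ of $\pi$ for every data set in $\mathcal D_L$.*

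*Proof.* See Appendix B. ∎

For the converse, let $\mathcal U$ be the set of $U$ which satisfy Condition 2 and equal $|x|^2/2$ on the unit ball. All these posteriors have the same mode and the same Laplace approximation. A *pair algorithm* is any randomised procedure which knows $n$ and $L$, and sees the data only through the exact values of (1), at adaptively chosen points and with fresh indices each time. It may use any number of particles and any resampling, rejection or regeneration mechanism.

**Theorem 5.** *Let $n$ be even, $L\ge10$ and $\varepsilon>0$. For each $U\in\mathcal U$ there is a random data set in $\mathcal D_L$, with posterior proportional to $e^{-U}$, such that the following holds. If a pair algorithm makes at most $c_\varepsilon\min(n,L^4)$ evaluations, then the law of its output, averaged over the data set, is within $\varepsilon$ of a law which does not depend on $U$. Here $c_\varepsilon>0$ depends only on $d$ and $\varepsilon$.*

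*Proof.* See Appendix C. ∎

Fix a non-zero smooth $\psi$, compactly supported outside the unit ball, with $\|\nabla^2\psi\|\le1/2$. Let $4\varepsilon_0$ be the distance between the posteriors given by $|x|^2/2$ and $|x|^2/2+\psi$. Call an algorithm *accurate* if its error is at most $\varepsilon_0$ for all data sets in $\mathcal D_L$ with $U\in\mathcal U$. Taking $\varepsilon=\varepsilon_0/2$ in Theorem 5 shows that an accurate pair algorithm needs $c\min(n,L^4)$ evaluations.

In particular, suppose $1/2<\eta<1$ and ScaLE is given the budget $\mathcal O(n^{2-2\eta})$. For these data its output law is asymptotically the same for every posterior in the family.

For comparison, the standard lower bound for estimating a mean (Canetti et al., 1995) takes the following form here.

**Proposition 2.** *Let $n$ be even. An accurate algorithm which may choose indices $i$ and inspect the entire function $U_i$ must inspect $c\min(n,L^2)$ of them in the worst case.*

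*Proof.* Let $k=2\lceil n/(2L)\rceil$ and $U_i=|x|^2/2+(n/k)\zeta_i\psi$. Here the $\zeta_i=\pm1$ are in uniformly random order and sum to either $0$ or $k$. These data lie in $\mathcal D_L$ and give the two posteriors above.

During the first $n/4$ distinct inspections, the conditional probability of a plus sign lies in $[1/3,2/3]$ in the first case, and differs by at most $k/n$ in the second. So $q\le n/4$ inspections give Kullback–Leibler divergence at most $5q(k/n)^2\le5q(1/L+2/n)^2$. Pinsker's inequality completes the proof. ∎

When $L^2\le n$, ScaLE with Algorithm 1 is therefore within a factor $\mathcal O(\log L)$ of the best possible among methods whose pre-processing is confined to the unit ball.

## 6 Examples

### 6.1 A Correlated Gaussian Posterior

Theorem 5 allows complete knowledge of the posterior near its mode, and its bound stops at $n$. The implementation described by Pollock et al. (2020) uses a diagonal preconditioner. With only that information the bound continues beyond $n$.

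**Proposition 3.** *Let $d=2$, let $L\ge4$ be an integer, and let $4L$ divide $n$. Suppose a pair algorithm is also told $\nabla U(0)$ and the diagonal of $\nabla^2U(0)$. To have error below a certain absolute constant for all data sets in $\mathcal D_L$ with Gaussian posterior, it needs $cL^4$ evaluations.*

*Proof.* Let $y_1,y_2$ be coordinates rotated through $45^\circ$. Take $U_i=\frac L2(\zeta_{i1}y_1^2+\zeta_{i2}y_2^2)$, where the sign pattern $\zeta$ has frequency $\frac14\{1+(\theta_1\zeta_1+\theta_2\zeta_2)/L\}$. Then $U=\frac12(\theta_1y_1^2+\theta_2y_2^2)$. The choices $\theta=(1,1)$ and $\theta=(\frac12,\frac32)$ give different posteriors, both with unit Hessian diagonal in the original coordinates.

The estimator is $\frac12L^2(w_1y_1^2+w_2y_2^2)-1$, where $w_j=\zeta_{Ij}\zeta_{Jj}$. The law of $w$ is $\frac14\{1+(\theta_1^2w_1+\theta_2^2w_2)/L^2\}$. Each evaluation thus contributes Kullback–Leibler divergence at most $CL^{-4}$, and Pinsker's inequality applies. ∎

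For $\eta<3/4$, a single draw then costs more than any fixed number of passes through the data.

### 6.2 A Mis-centred Control Variate

The same effect occurs in regular models if the control variate is badly placed. Consider linear regression with $d=1$ and $U_i=\frac12(a_ix-y_i)^2$, normalised so that $\pi$ is standard normal. Centre the control variate at $\hat x=k$, that is, $k$ posterior standard deviations from the mode. Then $G_i(x)=a_i^2(x-k)+k$, and

$$
s(x)=\varsigma\,|x-k|,\qquad \varsigma=\frac1n\sum_i|a_i^2-1| .
$$

The estimator of Pollock et al. now differs from (1) only by functions of $I$ alone and of $J$ alone, which do not affect the proof of Theorem 2(a). Theorem 1 gives $\mathcal C(g)\ge c_g\varsigma^4k^4$ for large $k$, whereas the cost of one trajectory grows as $k^2$. If $\varsigma$ is bounded below, a centring error of fixed size in the original coordinates has $k\asymp\sqrt n$, and so costs at least order $n^2$ reads per effective sample.

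## 7 Conclusions

Sub-sampling leaves the killed process unchanged, but it adds noise to the weights, and more particles are needed to absorb that noise. For the pair estimator this squares the worst-case cost. A sequential estimator recovers the exponent $2-2\eta$ while retaining exactness, at the price of a logarithmic factor which no valid estimator can remove from (3).

The worst cases require large gradient noise, as arises when the curvatures of the log-likelihood terms nearly cancel or the control variate is mis-centred. If every $U_i$ is convex and the centring is exact, then $s(x)\le2d|x|$ under Condition 2, and our lower bounds do not grow with $n$. When $L$ is bounded, Theorem 4 confirms that ScaLE has cost $\mathcal O(1)$ with the particles included.

The logarithmic lower bound concerns weights built from independent estimates at Poisson points. We do not know whether non-negative unbiased weights which pool reads made at different points of the path can avoid it.

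## References

Canetti, R., Even, G. and Goldreich, O. (1995). Lower bounds for sampling algorithms for estimating the average. *Inform. Process. Lett.* **53**, 17–25.

Chatterji, N. S., Bartlett, P. L. and Long, P. M. (2022). Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli* **28**. arXiv:2002.00291.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Fearnhead, P., Bierkens, J., Pollock, M. and Roberts, G. O. (2018). Piecewise deterministic Markov processes for continuous-time Monte Carlo. *Statist. Sci.* **33**, 386–412.

Fearnhead, P., Papaspiliopoulos, O. and Roberts, G. O. (2008). Particle filters for partially observed diffusions. *J. R. Stat. Soc. B* **70**, 755–777.

Halmos, P. R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* **17**, 34–43.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

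Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Ann. Statist.* **43**, 769–784.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

Johndrow, J. E., Pillai, N. S. and Smith, A. (2020). No free lunch for approximate MCMC. arXiv:2010.12514.

Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O. and Roberts, G. O. (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures Algorithms* **38**, 441–452.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* **15**, 93–115.

Ou, W. and Wang, X. (2026). Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590.

Pollock, M., Fearnhead, P., Johansen, A. M. and Roberts, G. O. (2020). Quasi-stationary Monte Carlo and the ScaLE algorithm. *J. R. Stat. Soc. B* **82**, 1167–1221. arXiv:1609.03436.

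Rudolf, D. and Wang, A. Q. (2021). Perturbation theory for killed Markov processes and quasi-stationary distributions. arXiv:2109.13819.

Wang, A. Q., Kolb, M., Roberts, G. O. and Steinsaltz, D. (2019). Theoretical properties of quasi-stationary Monte Carlo methods. *Ann. Appl. Probab.* **29**, 434–457.

Zhang, R., Cooper, A. F. and De Sa, C. (2020). Asymptotically optimal exact minibatch Metropolis–Hastings. arXiv:2006.11677.

## Appendix A: Proof of Theorem 2

Assume $s>0$. Let $\Sigma$ be the covariance matrix of $G_I$, so that $\operatorname{tr}\Sigma\ge\|\Sigma\|_F\ge s^2$.

**(a)** The estimator (1) is the sum of $\frac12(G_I-\nabla U)\cdot(G_J-\nabla U)$, a function of $I$ and a function of $J$. The first term is uncorrelated with the others and has variance $\|\Sigma\|_F^2/4$. Hence $b\sigma^2\ge s^4/2$. Averaging independent copies leaves $b\sigma^2$ unchanged.

**(b)** Since $\phi_p$ is not affine in $p$, we have $b\ge2$. Replace the estimator by its conditional expectation given the unordered sample. This preserves validity and increases neither $\rho$ nor $\sigma^2$. The multinomial family is complete, so the result is the U-statistic (7), as in Halmos (1946).

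The second-order term of the orthogonal decomposition of (7) (Hoeffding, 1948) gives

$$
\sigma^2\ge\binom b2^{-1}\frac{\|\Sigma\|_F^2}{4}\ge\frac{s^4}{2b^2}.
$$

On the sample $(i,\dots,i)$ the statistic equals $\frac12(|G_i|^2-D_i)$, whose average over $i$ is $\phi+\frac12\operatorname{tr}\Sigma$. Its minimum is at most $\phi$, so $\rho\ge s^2/2$. Therefore $\Gamma\ge\frac12(bs^2+s^4/b)\ge s^3$.

**(c)** We may assume $\Gamma\le s^3$, since otherwise there is nothing to prove.

*A family of re-weightings.* Let $e$ attain the maximum defining $s$, and let $\zeta_i$ be the sign of $e\cdot(G_i-\nabla U)$. Put $z_i=(\zeta_i-\mathbb E\zeta_I)/2$. Then $|z_i|\le1$, $\mathbb Ez_I=0$ and $|\mathbb Ez_IG_I|\ge s/2$. For $|\mu|\le1/4$ let $\phi_\mu$ denote $\phi_p$ with $p_i=(1+\mu z_i)/n$. We have

$$
\phi_\mu+\phi_{-\mu}-2\phi=\mu^2|\mathbb Ez_IG_I|^2\ge\mu^2s^2/4 .\tag{8}
$$

All expectations below are under uniform sampling. Define

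$$
\Lambda_k(\mu)=\prod_{j\le k}(1+\mu z_{I_j}),\qquad H(\mu)=\mathbb E\big(\Lambda_\tau(\mu)-3\big)_+ .
$$

*The likelihood ratio must sometimes be large.* Validity gives $\mathbb E\Lambda_\tau=1$ and $\mathbb E[\Lambda_\tau(\tilde\phi-\phi)]=\phi_\mu-\phi$. Split $\Lambda_\tau$ as $(\Lambda_\tau-3)_++\min(\Lambda_\tau,3)$. Since $\tilde\phi-\phi$ has mean zero and is at most $\rho$,

$$
\phi_\mu-\phi\le\rho H(\mu)+\sigma\big\{\mathbb E(\min(\Lambda_\tau,3)-1)^2\big\}^{1/2}.
$$

For $y>0$ we have $(\min(y,3)-1)^2\le6(y-1-\log y)$. Wald's identity gives

$$
\mathbb E[-\log\Lambda_\tau]=b\,\mathbb E[-\log(1+\mu z_I)]\le b\mu^2 .
$$

So the term involving $\sigma$ is at most $|\mu|\sqrt{6b\sigma^2}\le\sqrt6\,|\mu|s^{3/2}$. Together with (8), this yields

$$
\rho\,\{H(\mu)+H(-\mu)\}\ge\mu^2s^2/8\qquad\text{for }40s^{-1/2}\le\mu\le1/4 .\tag{9}
$$

*Only some reads contribute at a given scale.* Let $f$ be the convex $C^1$ function which vanishes on $[0,2]$ and has $f''=1_{[2,3]}$. Then $f(y)\ge(y-3)_+$. The ratio $\Lambda_{k+1}/\Lambda_k$ lies in $[3/4,5/4]$, so $f$ is affine between $\Lambda_k$ and $\Lambda_{k+1}$ unless $\Lambda_k\in[8/5,4]$. As $\Lambda_k$ is a martingale, Taylor's theorem shows that $f(\Lambda_{k+1})-f(\Lambda_k)$ has conditional mean at most $8\mu^2\,1\{\Lambda_k\in[8/5,4]\}$. Summing up to $\tau$ and using Fatou's lemma,

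$$
H(\mu)\le8\mu^2\,\mathbb E\sum_{k<\tau}1\{\Lambda_k(\mu)\in[8/5,4]\}.\tag{10}
$$

*Each read contributes on boundedly many scales.* Fix $I_1,\dots,I_k$, and put $A=\sum_{j\le k}z_{I_j}$ and $V=\sum_{j\le k}z_{I_j}^2$. For $|\mu|\le1/4$,

$$
\mu A-\mu^2V\le\log\Lambda_k(\mu)\le\mu A-\mu^2V/4 .
$$

Suppose $\Lambda_k(\mu)\in[8/5,4]$. Then $\mu A\ge\log(8/5)$, which fixes the sign of $\mu$, and $\mu^2V\le4\mu A$. If $\mu^2V\ge\mu A/2$, then $|\mu|$ lies between $|A|/(2V)$ and $4|A|/V$. Otherwise $\mu A$ lies between $\log(8/5)$ and $2\log4$. The endpoints of these two intervals have ratios $8$ and less than $6$. Hence

$$
\int_{-1/4}^{1/4}1\{\Lambda_k(\mu)\in[8/5,4]\}\,\frac{d\mu}{|\mu|}\le\log48<4 .
$$

By (10), $\int_{-1/4}^{1/4}H(\mu)|\mu|^{-3}d\mu\le32b$. Integrating (9) against $\mu^{-3}d\mu$ now gives

$$
32\,b\rho\ \ge\ \frac{s^2}8\log\frac{\sqrt s}{160}\ \ge\ \frac{s^2\log s}{32}
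$$

for $s\ge160^4$. Since $\Gamma\ge b\rho$, this proves (c). ∎

## Appendix B: Proof of Theorem 4

By Lemma 1, $Q_T1(0)\ge1$, and we can fix an integer $T$ for which the law $Q_T(0,\cdot)/Q_T1(0)$ is within $\varepsilon/3$ of $\pi$. Put $m=T/h$.

Let $W_k^i$ and $X_k^i$ be the weight and position of particle $i$ at the end of step $k$. Define

$$
\gamma_0=\delta_0,\qquad \gamma_k=\frac{Z_{k-1}}N\sum_{i=1}^NW_k^i\,\delta_{X_k^i},\qquad Z_k=\gamma_k(1).
$$

If all weights vanish, the run aborts and the later $\gamma_k$ are zero. Given the past, the $N$ summands are independent and identically distributed, and $\gamma_k(f)$ has mean $\gamma_{k-1}(Q_hf)$. Since $\phi\ge-d$, the process $e^{-dkh}Z_k$ is a supermartingale.

*Accuracy.* Let $\gamma_k'$ be the part of $\gamma_k$ carried by particles whose ancestral paths have stayed in the ball of radius $R$. Let $Q'$ be the semigroup $Q$ with additional killing on leaving that ball. For $|g|\le1$, both $\mathbb E|\gamma_m(g)-\gamma'_m(g)|$ and $|Q_Tg(0)-Q'_Tg(0)|$ are at most

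$$
e^{dT}\,\mathbb P_0\Big(\sup_{t\le T}|X_t|\ge R\Big).
$$

The process $\gamma_k'(Q'_{T-kh}g)$ is a martingale running from $Q'_Tg(0)$ to $\gamma'_m(g)$. Inside the ball, (6) gives $hv_t\le C(1+R)^2$. By (2), the $k$th increment therefore has conditional variance at most $C_{T,R}Z_{k-1}^2/N$.

Stop this martingale when $Z_k$ first exceeds a level $M$, an event of probability at most $e^{dT}/M$. The stopped martingale has variance at most $C_{T,R}M^2T/(Nh)$. Choosing $R$ and $M$ large first, we see that $\gamma_m(g)-Q_Tg(0)\to0$ in probability as $Nh\to\infty$. The convergence is uniform over $L$, $\mathcal D_L$ and $|g|\le1$.

Apply this to $g$ and to the constant function $1$, and note that $Nh\ge C_1/2$. For $C_1$ large, the output of the run without a limit on reads is within $2\varepsilon/3$ of $\pi$, and $\mathbb P(Z_m<1/2)\le\varepsilon/9$.

*Cost.* Optional stopping gives

$$
\mathbb P\big(\min_{k\le m}Z_k<\delta\big)\le\mathbb P(Z_m<1/2)+2\delta e^{dT},
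$$

which is at most $2\varepsilon/9$ for small $\delta$. By (6), the conditional expected number of reads in step $k$ is at most $CNr_*h\,\gamma_{k-1}(\langle\cdot\rangle^2)/Z_{k-1}$. Also $\mathbb E\gamma_{k-1}(\langle\cdot\rangle^2)\le C_T$. The steps with $Z_{k-1}\ge\delta$ therefore make at most $C_TNr_*/\delta$ reads in expectation. By Markov's inequality, for $C_2$ large the limit on reads is reached with probability at most $\varepsilon/3$. ∎

## Appendix C: Proof of Theorem 5

*The data.* Fix a smooth even $\beta\ge0$, supported in $\{1/2\le|\xi|\le1\}$, with $\int\beta^4=1$. Let $\xi_1,\dots,\xi_{n/2}$ be independent with density $\beta^4$, and let $\xi_{i+n/2}=-\xi_i$. Put $\delta=1/(L-2)\le1/8$ and

$$
U_i(x)=U(x)+\frac{\xi_i|x|^2}{2\delta}.
$$

These terms satisfy Condition 1 and average to $U$. They give $G_i=\nabla U+\xi_ix/\delta$ and $D_i=\Delta U$.

An evaluation at the origin returns $-d/2$, so we may assume that none is made. At any other point, observing (1) is equivalent to observing

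$$
Y=\frac{\delta^2(2\tilde\phi+d)}{|x|^2}=\xi_I\xi_J+\delta\,\frac{x\cdot\nabla U}{|x|^2}\,(\xi_I+\xi_J)+\delta^2\,\frac{|\nabla U|^2-\Delta U+d}{|x|^2}.\tag{11}
$$

Since $U\in\mathcal U$, the two fractions on the right are bounded in modulus by $2$ and $4+d$.

Let $P_\delta$ be the law of the $q$ observations. Let $P_0$ be their law when the algorithm is instead given $Y=\xi_I\xi_J$, which does not depend on $U$. It suffices to bound the distance between $P_\delta$ and $P_0$ with the internal randomness of the algorithm fixed.

*The sampled pairs form small trees.* Draw all $q$ pairs of indices in advance. Reduced modulo $n/2$, they form a random multigraph on $n/2$ vertices. The expected number of cycles of length $k\ge1$ is at most $(4q/n)^k$. So for $q\le n/8$ the graph is a forest except with probability $8q/n$.

There are at most $4^k$ plane trees with $k$ edges rooted at an edge. A given new edge meets a specified vertex with probability at most $4/n$. Hence

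$$
\mathbb P(\text{edge }j\text{ lies in a subtree with }k\text{ edges})\le4^k(4q/n)^{k-1}.\tag{12}
$$

Condition on the indices, and suppose that the graph is a forest. Up to a known sign, the observation (11) on an edge $\{v,w\}$ is

$$
y=\xi_v\xi_w+\delta(a\xi_v+a'\xi_w)+\delta^2a'',\qquad |a|,|a'|\le2,\quad|a''|\le4+d .
$$

*One tree with fixed coefficients.* Take a tree with $k$ edges and let $t$ be the value of $\xi$ at its root. The observations determine each child $w$ from its parent $v$ through

$$
\xi_w=\frac{y-\delta a\xi_v-\delta^2a''}{\xi_v+\delta a'} .
$$

The vector $\mathbf y$ of observations on the tree therefore has density

$$
p_\delta(\mathbf y)=\int F_\delta(t,\mathbf y)^4\,dt,\qquad F_\delta=\prod_{\text{vertices}}\beta(\xi_v)\prod_{\text{edges}}|\xi_{\text{parent}}+\delta a'|^{-1/4}.
$$

Regard $\delta$ for the moment as a variable in $[-1/8,1/8]$. On the support of $F_\delta$ we have $|t|\le1$, each observation is bounded by $C$, and each denominator has modulus at least $1/4$. Applying the chain rule down the tree shows that $F_\delta$ and its first two derivatives in $\delta$ are bounded by $C^k$.

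Changing the signs of both $t$ and $\delta$ changes the sign of every $\xi_v$. Thus $F_{-\delta}(-t,\mathbf y)=F_\delta(t,\mathbf y)$. Write

$$
F_\delta^2=\Psi_0+\delta\Psi_1+\mathcal O(C^k\delta^2),\qquad \Psi_0=F_0^2,\quad\Psi_1=2F_0\,\partial_\delta F_\delta|_{\delta=0}.
$$

Then $\Psi_0$ is even in $t$ and $\Psi_1$ is odd, so they are orthogonal in $L^2(dt)$. Moreover $\|\Psi_1\|^2\le C^k\int F_0^2dt\le C^k\|\Psi_0\|$. It follows that

$$
0\le\|\Psi_0+\delta\Psi_1\|-\|\Psi_0\|\le C^k\delta^2 .
$$

As $\sqrt{p_\delta(\mathbf y)}=\|F_\delta^2\|$, we obtain, uniformly in $\mathbf y$ and in the coefficients,

$$
\big|\sqrt{p_\delta(\mathbf y)}-\sqrt{p_0(\mathbf y)}\big|\le C^k\delta^2 .\tag{13}
$$

*Adaptive evaluations.* The density of the first $j$ observations is the product of $p_\delta$ over the trees formed by the first $j$ edges, with the coefficients evaluated at the points actually chosen. Given those observations, the root values are independent with densities proportional to $F_\delta^4$. Both statements follow by induction on $j$. Re-rooting a tree and joining two trees are changes of variable made with the earlier observations held fixed, and hence with all coefficients fixed.

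Suppose edge $j$ completes a tree with $k$ edges, whose earlier observations are $\mathbf y'$. Let $1-\kappa_j$ be the Hellinger affinity between the conditional laws of observation $j$ under $P_\delta$ and $P_0$. Where one conditional law is undefined, take it equal to the other. For non-zero vectors $\alpha,\alpha'$ in a normed space,

$$
\Big\|\frac{\alpha}{\|\alpha\|}-\frac{\alpha'}{\|\alpha'\|}\Big\|\le\frac{2\|\alpha-\alpha'\|}{\|\alpha'\|}.
$$

Apply this to $\sqrt{p_\delta(\mathbf y',\cdot)}$ and $\sqrt{p_0(\mathbf y',\cdot)}$. By (13), $\kappa_j\le C^k\delta^4/p_0(\mathbf y')$, where $p_0(\mathbf y')$ is the density of $\mathbf y'$ under $P_0$. That density is supported on a set of volume at most $C^k$. Hence

$$
\mathbb E_{P_0}\kappa_j\le C^k\delta^4 .\tag{14}
$$

We finish with the usual stopping argument for the Hellinger process (Jacod and Shiryaev, 2003, Chapter V). Fix $\theta\in(0,1)$. Let $P'$ follow the conditional laws of $P_\delta$ as long as the predictable sum $\kappa_1+\dots+\kappa_j$ is at most $\theta$, and those of $P_0$ afterwards. By backward induction, the affinity of $P'$ and $P_0$ is at least $1-\theta$, so their total variation distance is at most $\sqrt{2\theta}$. The laws $P'$ and $P_\delta$ agree until the switch. Therefore

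$$
\|P_\delta-P_0\|_{\mathrm{TV}}\le2\sqrt{2\theta}+\theta^{-1}\sum_{j\le q}\mathbb E_{P_0}\kappa_j .
$$

Now average over the indices, using (12) and (14). If $q\le cn$, the series over $k$ converges, and the unconditional distance is at most

$$
\frac{8q}n+2\sqrt{2\theta}+\frac{Cq\,\delta^4}{\theta}.
$$

Choose $\theta$ small in terms of $\varepsilon$. The right-hand side is then at most $\varepsilon$ whenever $q\le c_\varepsilon\min(n,L^4)$. ∎
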